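# The Exact Sample Complexity of Uniform Convergence for Game-Theoretic Solution Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solver that sees a sample from an unknown game cannot tell that game apart from the others that fit the sample. The main theorem of Jha and Zick asserts that empirical losses converge uniformly over all these games and all solutions, at a rate set by the solution dimension. This holds for the true game alone, but fails as stated. We replace it with matching upper and lower bounds. For every nontrivial problem, the sample complexity is, up to universal constants,

$$\frac{\mathrm{Id}+\ln(1/\delta)}{\varepsilon^2}+\frac{\mathrm{Od}_\varepsilon}{\varepsilon},$$

where Id and $\mathrm{Od}_\varepsilon$ are two combinatorial dimensions. The result contains the valid part of the earlier theorem. It also covers problems in which both the games and their loss functions have infinite classical dimension.

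## 1 Introduction

Economic solutions are often computed from data that fall far short of determining the underlying game. As an example, suppose that we want to maximize an unknown function $g$ and see only its values on a sample. With high probability, few future points will beat the best sampled point. Yet another function $g'$ may fit the same data and be larger at every unsampled point. There are thus two guarantees one may ask for:

1. empirical losses are accurate for the game that generated the data;
2. empirical losses are accurate for every game that fits the data.

The first follows from VC theory. The second is what justifies choosing a solution by its worst-case loss over the games that remain possible.

Jha and Zick [13] introduced a general framework for such problems, together with the *solution dimension* Sd. Their main result [13, Theorem 2.4] asserts that $O((\mathrm{Sd}+\ln\frac1\delta)/\varepsilon^2)$ samples give the second guarantee. It also states that $O((\mathrm{Sd}\ln\frac1\varepsilon+\ln\frac1\delta)/\varepsilon)$ samples suffice for consistent solutions. They leave lower bounds open. Their proof establishes both bounds for the true game, but the example above has $\mathrm{Sd}=1$ and violates the second guarantee. We determine when that guarantee is attainable and what it costs.

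### 1.1 Our Contributions

In Section 2 we define an *inner dimension* Id and an *outer dimension* Od, the latter with a scale-dependent version $\mathrm{Od}_\varepsilon$. Theorem 2.3 gives the sample complexity of uniform convergence in these terms, with no logarithmic gap. Its lower bound holds for each individual problem. In particular, uniform convergence holds if and only if Od is finite. The theorem also extends the guarantee for consistent solutions to all games that fit the data.

We then treat agnostic solving, where finite Od suffices and no solver admits a bound in terms of Sd. Section 3 applies the theorem to maximization, hedonic games and cooperative games.

### 1.2 Related Work

The closest work is [13]. We know of two correct earlier routes to the second guarantee.

- One may apply the optimal VC bound [16, 18] to the loss functions of all game–solution pairs.
- If the loss at a point is determined by its label and the solution, one may learn the game itself using the graph dimension [7].

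Both routes can give infinite bounds when ours is finite (Section 3.4). General results on data-dependent classes [10, 15] provide sufficient conditions, without a characterization of this quantity. A two-term rate of similar shape appears for a different problem, agnostic multiclass learning [6].

Our dimensions are VC dimensions of *partial* concept classes, and we follow [1] in applying the one-inclusion predictor [12] to such classes. See [2, 20] for recent work on optimal rates for uniform convergence and for partial classes; our proofs use neither paper. The parameter $\mathrm{Od}_\varepsilon$ adapts shallow-cell complexity [5] and is related to local entropy [14, 19].

The proofs also build on ghost samples [4, 18], chaining [8], and the use of prediction to bound entropy [11, 14]. The encoding and spread arguments of [3] suggested Lemmas A.3 and A.4. The random weights in Lemma A.4 adapt the random partition argument of [9].

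### 1.3 Classic PAC Learning

For a set family $\mathcal W$, write $\mathcal W|_B=\{F\cap B:F\in\mathcal W\}$. If $\mathcal W$ has VC dimension at most $d$, the Sauer–Shelah lemma gives, for every $\rho\in(0,1]$,

$$\big|\mathcal W|_B\big|\le\sum_{i\le d}\binom{|B|}{i}\le\rho^{-d}e^{\rho|B|}.\tag{1}$$

We also need the one-inclusion theorem.

**Theorem 1.1** ([12]). *Let $C$ be finite, and let $\mathbb H\subseteq\{0,1\}^C$ have VC dimension at most $d$. There is a rule that guesses the label of any $x\in C$ from the labels of $C\setminus\{x\}$ and, for each $h\in\mathbb H$, errs at no more than $d$ points $x$.*

### 1.4 Game-Theoretic Solution Concepts

In the *argmax* problem, games are real functions and solutions are points. A solution $s$ incurs a loss at $x$ if $g(x)>g(s)$.

In a *hedonic game* on $n$ players, each nonempty coalition $S$ is labelled by its members' values $(v_i(S))_{i\in S}$. A solution is a partition $\pi$, with $\pi(i)$ denoting the part that contains $i$. It incurs a loss at $S$ if $S$ *blocks* it, that is, if $v_i(S)>v_i(\pi(i))$ for all $i\in S$.

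In a *transferable utility* (TU) game, $S$ is labelled by a number $v(S)$. A payoff vector $p\in\mathbb R_+^n$ incurs a loss at $S$ if $\sum_{i\in S}p_i<v(S)$. We allow subsidies, so the total payoff is unconstrained.

## 2 Uniform Convergence for Distribution-Based Solution Concepts

We use the model of [13]. A problem $\Psi=(\mathcal X,\mathcal Y,\mathbb G,\mathbb S,\lambda)$ has a nonempty class of games $\mathbb G\subseteq\mathcal Y^{\mathcal X}$, a nonempty solution space $\mathbb S$, and a loss $\lambda:\mathcal X\times\mathbb G\times\mathbb S\to\{0,1\}$. We take $\mathcal X$ to be countable to avoid measurability questions.

A sample $T$ consists of $m$ i.i.d. points $x_j\sim\mathcal D$, labelled by a *true game* $g$. Let $\mathbb G|_T$ be the set of games that agree with $T$, and put

$$\hat L_T(g',s)=\frac1m\sum_{j=1}^m\lambda(x_j,g',s),\qquad L_{\mathcal D}(g',s)=\mathbb E_{x\sim\mathcal D}\,\lambda(x,g',s).$$

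Let $m^{UC}(\varepsilon,\delta)$ be the least $m_0$ such that, for all $m\ge m_0$, all true games and all $\mathcal D$,

$$\Pr\big[\exists g'\in\mathbb G|_T,\ s\in\mathbb S:\ |\hat L_T(g',s)-L_{\mathcal D}(g',s)|>\varepsilon\big]<\delta.\tag{2}$$

This is the inequality asserted in [13, Theorem 2.4].

Call $\Psi$ *nontrivial* if some function $\lambda(\cdot,g,s)$ is nonconstant. For other problems, every deviation in (2) is zero. Given the true game $g$, a pair $(g',s)$ *survives* a set of points if $g'=g$ on that set.

### 2.1 The Cost of Indistinguishability

The solution dimension Sd is the supremum over $g$ of the VC dimension of $\{\lambda(\cdot,g,s):s\in\mathbb S\}$. It does not control (2).

**Proposition 2.1.** *The argmax problem for all functions $\mathbb N\to\{0,1\}$ has $\mathrm{Sd}=1$ and $m^{UC}(\frac12,\delta)=\infty$ for every $\delta\in(0,1)$.*

*Proof.* For a fixed game the loss sets are nested, and a nonconstant game has two of them. Hence $\mathrm{Sd}=1$.

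Given $m$, let $g\equiv0$ and let $\mathcal D$ be uniform on $4m$ points. Let $s=x_1$, and let $g'$ be the indicator of the unsampled points. Then $g'\in\mathbb G|_T$ and $\hat L_T(g',s)=0$, while $L_{\mathcal D}(g',s)\ge3/4$. ∎

The gap in [13] is the step from a bound for each fixed game to a bound for all games at once. Its PAC guarantee for consistent solvers concerns only the true game and is unaffected.

### 2.2 A Dimension Theory for Indistinguishable Games

Both of our dimensions let the game vary along with the solution. They differ in where it must agree with the true game.

**Definition 2.2** (Inner and outer dimensions). The *inner dimension* Id is the largest size of a set $C$ for which there is a true game $g$ such that every labelling $C\to\{0,1\}$ equals $\lambda(\cdot,g',s)|_C$ for some pair that survives $C$.

For a true game $g$, a value $z\in\{0,1\}$ and a finite set $C$, call $F\subseteq C$ a *pattern* if some pair $(g',s)$ survives $C\setminus F$ and satisfies

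$$F=\{x\in C:\lambda(x,g',s)\ne z\}.$$

Let $\mathcal P_{g,z}(C)$ be the family of patterns. For $\varepsilon\in(0,1]$, let $\mathrm{Od}_\varepsilon$ be the largest integer $k\ge0$ for which some $\mathcal P_{g,z}(C)$ with $|C|\le k/\varepsilon$ contains at least $2^k$ sets of size at most $k$. The *outer dimension* is $\mathrm{Od}=\mathrm{Od}_1$. Each quantity is infinite if no largest value exists.

Thus Od is the largest size of a set all of whose subsets are patterns, for some $g$ and $z$. If $F$ is a pattern on $C$ and $B\subseteq C$, then $F\cap B$ is a pattern on $B$. Hence every $\mathcal P_{g,z}(C)$ has VC dimension at most Od. The definitions, and (1) with $\rho=\varepsilon/4$, give

$$\mathrm{Sd}\le\mathrm{Id}\le\mathrm{Od}\le\mathrm{Od}_\varepsilon\le3\,\mathrm{Od}\ln(4/\varepsilon).\tag{3}$$

**Theorem 2.3.** *There are universal constants $\alpha_1,\alpha_2>0$ such that, for every nontrivial $\Psi$ and all $\varepsilon,\delta\in(0,1/32]$,*

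$$\alpha_1\left(\frac{\mathrm{Id}+\ln\frac1\delta}{\varepsilon^2}+\frac{\mathrm{Od}_\varepsilon}{\varepsilon}\right)\le m^{UC}(\varepsilon,\delta)\le\alpha_2\left(\frac{\mathrm{Id}+\ln\frac1\delta}{\varepsilon^2}+\frac{\mathrm{Od}_\varepsilon}{\varepsilon}\right).$$

*Moreover, let $m\ge\alpha_2(\mathrm{Od}_\varepsilon+\ln\frac1\delta)/\varepsilon$. With probability greater than $1-\delta$, all $g'\in\mathbb G|_T$ and $s\in\mathbb S$ with $\hat L_T(g',s)=0$ satisfy $L_{\mathcal D}(g',s)\le\varepsilon$.*

The proof is in Appendix A. The usual symmetrization fails because a pair that survives the sample need not survive a ghost sample. We instead approximate each surviving loss function by predictors trained on subsamples of doubling size. Chaining these predictors costs only the inner dimension. We then compare the last predictor with the loss function, using ghost points that all lie where the two disagree. Patterns require no survival at those points, so the outer dimension controls this step.

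If $\mathbb G$ is replaced by $\{g\}$, then Id and Od coincide and are at most the original Sd. By (3), Theorem 2.3 therefore recovers both bounds of [13] for the true game. It also gives the following.

**Corollary 2.4.** *The quantity $m^{UC}(\varepsilon,\delta)$ is finite for all $\varepsilon,\delta$ if and only if Od is finite. In that case, for $\varepsilon,\delta\le1/32$,*

$$m^{UC}(\varepsilon,\delta)=O\!\left(\frac{\mathrm{Id}+\ln\frac1\delta}{\varepsilon^2}+\frac{\mathrm{Od}\ln\frac1\varepsilon}{\varepsilon}\right).$$

When $\lambda(x,g,s)$ depends on $g$ only through $g(x)$, we have $\mathrm{Id}=\mathrm{Sd}$. For such problems, the rate asserted in [13] holds for all sufficiently small $\varepsilon$ precisely when Od is finite.

### 2.3 Agnostic Solving

A *worst-case agnostic solver* [13, Definition 2.7] returns a solution $\hat s$ such that, with probability at least $1-\delta$,

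$$L_{\mathcal D}(g,\hat s)\le\inf_s\sup_{g'\in\mathbb G|_T}L_{\mathcal D}(g',s)+\varepsilon.$$

**Corollary 2.5.** *Minimizing $\max_{g'\in\mathbb G|_T}\hat L_T(g',s)$ gives a worst-case agnostic solver with $m^{UC}(\varepsilon/2,\delta)$ samples. In particular, such a solver exists whenever Od is finite.*

*Proof.* We argue as in [13]. If all deviations are at most $\varepsilon/2$, then the empirical and statistical worst-case losses of each solution differ by at most $\varepsilon/2$. So $\hat s$ minimizes the latter to within $\varepsilon$. Finally, $g\in\mathbb G|_T$. ∎

A bound in terms of Sd, as claimed in [13, Corollary 2.8], cannot be restored by changing the algorithm. The next statement is proved in Appendix B.

**Proposition 2.6.** *For every integer $q\ge1$, there is a finite problem with $\mathrm{Sd}\le1$ on which every worst-case agnostic solver needs at least $\sqrt{q/2}$ samples for $\varepsilon=\delta=1/4$.*

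## 3 Uniform Convergence in Game-Theoretic Domains

Throughout this section, $\varepsilon,\delta\le1/32$ and $n\ge2$.

### 3.1 The PAC Argmax

The first application shows that the logarithm in Corollary 2.4 can be necessary.

**Theorem 3.1.** *Let $r\ge1$. For the argmax problem over indicators of sets of at most $r$ natural numbers,*

$$m^{UC}(\varepsilon,\delta)=\Theta\!\left(\frac{\ln(1/\delta)}{\varepsilon^2}+\frac{r\ln(1/\varepsilon)}{\varepsilon}\right).$$

*Proof.* Pairs that survive a set $C$ have nested loss sets on $C$, so $\mathrm{Id}\le1$. Every loss set has at most $r$ points, so $\mathrm{Od}\le r$.

For $g\equiv0$ and $z=0$, every set of $r$ points is a pattern. With $q=\lfloor1/\varepsilon\rfloor$, a set of $rq$ points carries at least $q^r$ such patterns. Hence $\mathrm{Od}_\varepsilon\ge r\lfloor\log_2q\rfloor$. Apply (3) and Theorem 2.3. ∎

### 3.2 The PAC Core for Hedonic Games

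**Lemma 3.2.** *Every class of hedonic games on $n$ players has $\mathrm{Id}\le n$.*

*Proof.* We adapt the argument of [13, Lemma 3.1]. Let $C$ and the true game $v$ be as in the definition of Id. For $S\in C$, choose a surviving pair $(v',\pi)$ under which exactly the coalitions of $C\setminus\{S\}$ block.

Some $i\in S$ then satisfies $v_i(S)\le v_i'(\pi(i))<v_i(S')$ for all other $S'\in C$ containing $i$. So $S$ is that player's unique least valued coalition in $C$. Each player has at most one such coalition, and therefore $|C|\le n$. ∎

**Theorem 3.3.** *For the class of all hedonic games on $n$ players,*

$$m^{UC}(\varepsilon,\delta)=\Theta\!\left(\frac{n+\ln(1/\delta)}{\varepsilon^2}+\frac{2^n}{\varepsilon}\right).$$

*Proof.* Take $\lfloor n/2\rfloor$ disjoint pairs of players who prefer their pair to being alone. A partition may split any chosen pairs into singletons and keep the others together. Exactly the split pairs block, so $\mathrm{Id}\ge\lfloor n/2\rfloor$.

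Next, let $g$ value every coalition at $0$, and let $\pi$ consist of singletons. Any family of non-singleton coalitions is a pattern for $z=0$: raise their values to $1$. Hence $\mathrm{Od}\ge2^n-n-1$. Conversely, $2^k$ patterns require at least $k$ points, so $\mathrm{Od}_\varepsilon\le2^n$. Apply Lemma 3.2 and Theorem 2.3. ∎

### 3.3 The PAC Core for TU Games

In an *induced subgraph game*, $v(S)=\sum_{\{i,j\}\subseteq S}w_{ij}$ for weights $w_{ij}\ge0$.

**Theorem 3.4.** *Induced subgraph games have $\mathrm{Id}=\Theta(n)$ and $\mathrm{Od}=\Theta(n^2)$.*

*Proof.* For a fixed game, the loss is a linear inequality in $n$ unknown payoffs. If the game also varies, it is a linear inequality in $n+\binom n2$ unknowns. The VC bound for halfspaces gives both upper bounds.

Disjoint pairs of weight $1$ can be paid or left unpaid independently, so $\mathrm{Id}\ge\lfloor n/2\rfloor$. For the zero true game, every family of two-player coalitions is a pattern for $z=0$: give those pairs weight $1$ and pay nothing. So $\mathrm{Od}\ge\binom n2$. ∎

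The number of game parameters therefore affects only the term of lower order in $1/\varepsilon$.

### 3.4 Beyond the Classical Dimensions

**Theorem 3.5.** *There is a problem with $\mathrm{Od}\le2$ whose loss functions have infinite VC dimension and whose games have infinite graph dimension.*

*Proof.* By [1, Theorem 1], there is a partial class $\mathcal Q\subseteq\{0,1,*\}^{\mathbb N}$ that shatters no two points with labels in $\{0,1\}$, such that every way of replacing the stars by bits yields a class of infinite VC dimension.

Use a single solution. For $p\in\mathcal Q$, let $g_p(x)$ be $0$ if $p(x)=0$ and the name of $p$ otherwise. Its loss at $x$ is $\mathbf 1[p(x)=1]$. Add the game $g_0\equiv0$, with zero loss. The loss functions arise from $\mathcal Q$ by replacing stars with $0$, and the functions $\mathbf 1[g_p\ne g_0]$ arise by replacing stars with $1$. Both classical dimensions are therefore infinite.

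Fix a true game $g$. A game $g_p\ne g$ agrees with $g$ only where $p=0$. For $z=0$, it yields a pattern on $C$ only if $p$ has no star on $C$. By (1), these games yield at most $|C|+1$ patterns, and $g$ and $g_0$ add at most two more. For $z=1$, a game other than $g$ can yield only the pattern $C$. So three points never carry eight patterns. ∎

## 4 Conclusions and Future Work

Two dimensions determine the cost of uniform convergence over the games that fit a sample. The outer dimension decides whether convergence occurs, and the inner dimension sets its leading rate.

Our matching lower bound concerns uniform convergence. A particular solver may need far fewer samples, as the argmax example shows. It remains open to characterize the optimal worst-case agnostic solver, and to find classes for which the rule in Corollary 2.5 is efficiently computable. We have not optimized the constants.

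## References

[1] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

[2] N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. 2026.

[3] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.*, 2021.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.

[5] T. Chan, E. Grant, J. Könemann, M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. SODA, 2012.

[6] A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran, Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. 2025.

[7] A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.

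[8] R. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.

[9] P. Erdős, D. Kleitman. On coloring graphs to maximize the proportion of multicolored $k$-edges. *J. Combin. Theory*, 1968.

[10] D. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, K. Sridharan. Hypothesis set stability and generalization. NeurIPS, 2019.

[11] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[12] D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. Comput.*, 1994.

[13] T. Jha, Y. Zick. A learning framework for distribution-based game-theoretic solution concepts. arXiv:1903.08322, 2019.

[14] A. Kupavskii, N. Zhivotovskiy. When are epsilon-nets small? arXiv:1711.10414.

[15] J. Shawe-Taylor, P. Bartlett, R. Williamson, M. Anthony. Structural risk minimization over data-dependent hierarchies. *IEEE Trans. Inform. Theory*, 1998.

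[16] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 1994.

[17] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.

[19] N. Zhivotovskiy, S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922.

[20] L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

# Appendix

## A Missing Proofs for Section 2.2

### A.1 Changing the Scale

We first show that a constant change in $\varepsilon$ changes $\mathrm{Od}_\varepsilon+1$ by at most a constant factor. Below, $H$ denotes Shannon entropy in nats.

**Lemma A.1.** *Let $\mathcal W$ be a family of at least $2^k$ subsets of a finite set $C$, each of size at most $k$. Then either $\mathcal W$ has VC dimension at least $k/700^2$, or some $B\subseteq C$ satisfies*

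$$Z(B):=\sum_{F\in\mathcal W|_B}e^{-34|F|}\ge e^{0.29k}.$$

*Proof.* Put $\rho=1/700$, and suppose the VC dimension is $d\le\rho^2k$. Let $A=\max_B\ln Z(B)$. Since relative entropy is nonnegative, every random member $G$ of any $\mathcal W|_B$ satisfies

$$H(G)\le A+34\,\mathbb E|G|.\tag{4}$$

Draw $F$ uniformly from $\mathcal W$. Independently, form $Q$ by including each point of $C$ independently with probability $\rho$. For each $x\notin Q$, guess from $F\cap Q$ whether $x\in F$, using Theorem 1.1 for $\mathcal W|_{Q\cup\{x\}}$.

For $x\in R\subseteq C$, we have $\Pr[Q=R\setminus\{x\}]=\frac{1-\rho}{\rho}\Pr[Q=R]$. For fixed $F$, the rule for each $R$ errs at no more than $d$ points. Summing over $R$, the expected number of wrong guesses is at most $d/\rho$.

Split $C\setminus Q$ into the points $C_1$ guessed to be in $F$ and the rest, $C_0$. Both are determined by $(Q,F\cap Q)$. Also $\mathbb E|F\cap C_0|\le d/\rho$ and $\mathbb E|C_1|\le k+d/\rho$. Using (4) twice and then (1),

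$$\begin{aligned}
H(F\cap Q\mid Q)&\le A+34\rho k,\\
H(F\cap C_0\mid Q,F\cap Q)&\le A+34d/\rho,\\
H(F\cap C_1\mid Q,F\cap Q)&\le d\ln(1/\rho)+\rho k+d\le d/\rho+\rho k.
\end{aligned}$$

Adding these gives

$$k\ln2\le H(F)\le2A+35(\rho k+d/\rho)\le2A+k/10.$$

Hence $A\ge0.29k$. ∎

**Lemma A.2.** *For $\varepsilon\in(0,1]$, we have $\mathrm{Od}_{\varepsilon/128}\le700^2(\mathrm{Od}_\varepsilon+1)$.*

*Proof.* We may assume that $K=\mathrm{Od}_\varepsilon+1$ is finite. For a finite set $R$, put $j_0=\max\{K,\lceil\varepsilon|R|\rceil\}$. For every $j\ge j_0$, fewer than $2^j$ patterns on $R$ have size at most $j$. Therefore

$$\sum_{F\in\mathcal P_{g,z}(R)}4^{-|F|}\le2^{j_0}-1+\sum_{j>j_0}2^{-j}\le2^{K+\varepsilon|R|}.\tag{5}$$

Let $\mathcal W\subseteq\mathcal P_{g,z}(C)$ witness a value $k$ in the definition of $\mathrm{Od}_{\varepsilon/128}$. In the first case of Lemma A.1, $k\le700^2\,\mathrm{Od}$, and we are done.

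In the second case, form $R$ by including each point of $B$ independently with probability $\theta=4e^{-34}$. Every member of $\mathcal W|_B$ contained in $R$ is a pattern on $R$. By (5) and the inequality $2^\varepsilon-1\le\varepsilon$,

$$e^{0.29k}\le Z(B)=\mathbb E\sum_{F\in\mathcal W|_B,\,F\subseteq R}4^{-|F|}\le2^K\,\mathbb E\,2^{\varepsilon|R|}\le e^{K+\theta\varepsilon|B|}\le e^{K+128\theta k}.$$

Thus $k\le4K$. ∎

### A.2 The Upper Bounds

Fix the true game $g$ and the distribution $\mathcal D$. By (3), we may assume that all dimensions are finite. Sample points are counted with multiplicity.

**Lemma A.3.** *Fix $U\subseteq\mathcal X$, $z\in\{0,1\}$ and $\eta\in(0,1]$. Let $k$ be an integer with $k\ge\eta m$ and $k>\mathrm{Od}_\eta$. With probability at least $1-4^{-k}$, the following holds for all pairs $(g',s)$ that survive a sample of size $m$. If the set*

$$F=\{x\in U:\lambda(x,g',s)\ne z\}$$

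*contains at most $k$ sample points, then $\mathcal D(F)\le32k/m$.*

*Proof.* Let $p$ be the probability of failure. Append $k$ further i.i.d. points to the sample. Let $E$ be the event that some pair survives the first $m$ points, and its set $F$ contains at most $k$ of the first $m$ points and all of the last $k$. Choosing one violating pair for each failing sample shows that

$$\Pr[E]\ge p\,(32k/m)^k.$$

Now condition on the multiset of all $m+k$ points, so that their order is uniformly random. Let $C$ be the set of those points that lie in $U$. If a pair witnesses $E$, then every point of $C\setminus F$ occurs among the first $m$ points. The pair therefore survives $C\setminus F$. So $F\cap C$ belongs to $\mathcal P_{g,z}(C)$, and it occupies at most $2k$ positions of the sequence.

We have $|C|\le m+k\le2k/\eta$ and $2k>\mathrm{Od}_\eta$. Hence fewer than $4^k$ patterns occupy at most $2k$ positions, and this collection depends only on the multiset. Each of them covers the last $k$ positions with probability at most $(2k/m)^k$. Thus $\Pr[E]\le(8k/m)^k$, which gives $p\le4^{-k}$. ∎

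For the rest of this subsection, set $\eta=\varepsilon/128$ and $K=\mathrm{Od}_\eta+1$. Lemma A.2 gives $K=O(\mathrm{Od}_\varepsilon+1)$.

*Proof of the last statement of Theorem 2.3.* If $\alpha_2$ is large enough, then $\eta m\ge\max\{K,\ln\frac1\delta\}$. Apply Lemma A.3 with $U=\mathcal X$, $z=0$ and $k=\lceil\eta m\rceil$. Except with probability $4^{-k}<\delta$, every surviving pair with zero empirical loss has statistical loss at most $64\eta<\varepsilon$. ∎

*Proof of the upper bound on $m^{UC}$.* Put $d=\max\{\mathrm{Id},1\}$ and $w=d+\ln\frac1\delta$. It suffices to prove (2) when

$$m\ge c\,(w/\eta^2+K/\eta)$$

for a large universal constant $c$.

Let $J$ be the least integer with $2^J\ge4/\eta$, and let $n_j=2^jd$ for $0\le j\le J$. Then $n_J\le8d/\eta\le\eta m$.

Call a sample *bad* if the event in (2) occurs. For each bad sample, fix one violating pair and let $f$ be its loss function. After this choice, reorder the sample by an independent uniform permutation. The reordered sample is again i.i.d. Call its last $m'=m-n_J\ge m/2$ points the *test points*. We write $P\xi$ for the average of a function $\xi$ over the test points, and $\mathcal D\xi$ for its expectation.

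**Step 1: predictors.** For a finite set $C$, the loss functions of the pairs that survive $C$ form a class on $C$ of VC dimension at most $d$. Fix a rule from Theorem 1.1 for each such class, extended arbitrarily to labels that match no member.

A labelled set $R$ now defines a predictor on all of $\mathcal X$. It returns the given label on $R$, and at $x\notin R$ it uses the rule for $R\cup\{x\}$. On any sequence of points labelled by a pair that survives it, this predictor makes at most $d$ leave-one-out errors. Repeated points cause no errors.

Let $\mathbb H_j$ be the set of predictors obtained from the first $n_j$ points, labelled by any pair that survives those points. By (1) with $\rho=2^{-j}$,

$$|\mathbb H_j|\le e^{(j+1)d}.$$

These classes are independent of the test points. Put $\mathbb H_{-1}=\{0\}$.

On a bad sample, let $h_j\in\mathbb H_j$ be the predictor trained on the labels of $f$, and let $h_{-1}=0$. Write $e_j=P|h_j-f|$. Since $f$ was chosen before the permutation, the leave-one-out bound gives

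$$\mathbb E\,e_j\le d/(n_j+1)\le2^{-j},$$

where the expectation is over the permutation alone. By Markov's inequality, for each bad sample, with probability at least $1-\sum_{j\ge0}2^{-j/2}/16-1/4\ge1/2$,

$$e_j\le16\cdot2^{-j/2}\quad(0\le j\le J),\qquad e_J\le\eta.\tag{6}$$

**Step 2: chaining.** Fix $\xi:\mathcal X\to\{-1,0,1\}$ and $t>0$, and put $\mu=\mathcal D|\xi|$. Bernstein's inequality and the lower Chernoff bound show that, with probability at least $1-3e^{-t}$,

$$|\mathcal D\xi-P\xi|\le\sqrt{2\mu t/m'}+\frac{4t}{3m'},\qquad\mu\le P|\xi|+\sqrt{2\mu t/m'}.$$

The second inequality implies $\sqrt\mu\le\sqrt{P|\xi|}+\sqrt{2t/m'}$. Consequently,

$$|\mathcal D\xi-P\xi|\le\sqrt{2t\,P|\xi|/m'}+4t/m'.\tag{7}$$

Condition on the first $n_J$ points. For each $0\le j\le J$, apply (7) with $t=6(j+1)w$ to all differences $h-h'$ with $h\in\mathbb H_j$ and $h'\in\mathbb H_{j-1}$. Let $E_1$ be the event that all these inequalities hold. Then

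$$\Pr[E_1^c]\le\sum_{j\ge0}3e^{2(j+1)d-6(j+1)w}\le3\delta\sum_{j\ge0}e^{-4(j+1)}\le\delta/8.$$

Under (6), $P|h_j-h_{j-1}|\le40\cdot2^{-j/2}$ for every $j$. If $E_1$ also holds, summing over $j$ gives

$$|\mathcal Dh_J-Ph_J|\le\sum_{j=0}^J\left(\sqrt{\frac{480(j+1)2^{-j/2}w}{m'}}+\frac{24(j+1)w}{m'}\right)=O\!\left(\sqrt{\frac wm}+\frac{(J+1)^2w}{m}\right).$$

Since $(J+1)^2=O(1/\eta)$, this is at most $\eta$ when $c$ is large enough.

**Step 3: from the predictor to the loss function.** Again condition on the first $n_J$ points, and put $k=\lceil\eta m'\rceil$. For large $c$,

$$K\le k\le2\eta m',\qquad 2|\mathbb H_J|\,4^{-k}\le\delta/8.$$

The last inequality holds because $\ln|\mathbb H_J|\le8d/\eta$ and $k\ge cw/(2\eta)$.

Apply Lemma A.3 to the test points with $U=\{h=z\}$, for each $h\in\mathbb H_J$ and each $z\in\{0,1\}$. Let $E_2$ be the event that all the conclusions hold, so that $\Pr[E_2^c]\le\delta/8$.

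The chosen pair survives the test points. Under (6), each of the sets $\{h_J=0,f=1\}$ and $\{h_J=1,f=0\}$ contains at most $k$ test points. On $E_2$, each therefore has measure at most $64\eta$. The difference of their measures is $\mathcal Df-\mathcal Dh_J$, so $|\mathcal Df-\mathcal Dh_J|\le64\eta$.

**Step 4: conclusion.** Suppose the sample is bad and that (6), $E_1$ and $E_2$ all hold. The empirical loss $\hat L$ of the chosen pair differs from $Pf$ by at most $n_J/m\le\eta$. Thus

$$|\mathcal Df-\hat L|\le|\mathcal Df-\mathcal Dh_J|+|\mathcal Dh_J-Ph_J|+e_J+|Pf-\hat L|\le67\eta<\varepsilon.$$

This contradicts the choice of the pair. It follows that

$$\tfrac12\Pr[\text{bad}]\le\Pr[\text{bad and (6)}]\le\Pr[E_1^c]+\Pr[E_2^c]\le\delta/4,$$

which proves (2). ∎

### A.3 The Lower Bound

The patterns counted by $\mathrm{Od}_\varepsilon$ may overlap almost completely. The next lemma chooses a distribution that separates exponentially many of them.

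**Lemma A.4.** *There are universal constants $c_0,k_0>0$ with the following property. Let $k\ge k_0$, $\varepsilon\le1/32$ and $|C|\le k/\varepsilon$. Let $\mathcal W$ be a family of at least $2^k$ subsets of $C$, each of size at most $k$. Then there are a distribution $\mathcal D$ on $C$ and sets $F_1,\dots,F_M\in\mathcal W$, with $M\ge e^{c_0k}$, such that*

$$\mathcal D(F_i)=2\varepsilon,\qquad\mathcal D(F_i\cap F_j)\le\varepsilon\quad(i\ne j).$$

*Proof.* For weights $\ell:C\to\mathbb Z_{\ge0}$, write $\ell(F)=\sum_{x\in F}\ell(x)$. It suffices to find such weights, an integer $\tau\ge1$, and $e^{\Omega(k)}$ members of $\mathcal W$ with

$$\ell(C)\le\frac{\tau}{2\varepsilon},\qquad\ell(F_i)=\tau,\qquad\ell(F_i\cap F_j)\le\frac\tau2\quad(i\ne j).\tag{8}$$

Indeed, a point drawn from $F_1$ in proportion to $\ell$ lies outside each other $F_j$ with probability at least $1/2$. So some point $x_0$ lies outside at least half of the other sets, and we keep only those. Give each $x$ mass $2\varepsilon\ell(x)/\tau$, and add the remaining mass to $x_0$.

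We obtain (8) in each case of Lemma A.1.

**Case 1: $\mathcal W$ shatters at least $k/700^2$ points.** Choose $\tau=\lfloor k/(16\cdot700^2)\rfloor$ disjoint blocks of 16 shattered points. Let $\ell$ be the indicator of their union, so that $\ell(C)=16\tau\le\tau/(2\varepsilon)$.

Each of the $16^\tau$ transversals of the blocks is the trace of a member of $\mathcal W$. A transversal shares more than $\tau/2$ points with at most $2^\tau16^{\tau/2}=8^\tau$ transversals. Greedy selection gives at least $2^\tau$ sets satisfying (8).

**Case 2: $\ln Z(B)\ge0.29k\ge k/4+2$ for some $B$.** We work in $\mathcal W|_B$ and set $\ell=0$ outside $B$. Let $\nu(F)=e^{-34|F|}/Z(B)$, a probability measure on $\mathcal W|_B$.

Order $B$. Let $q_F(x)$ be the probability that a $\nu$-random set contains $x$, given that it agrees with $F$ on all earlier points. Define

$$a(F)=\sum_{x\in F}\ln\frac1{q_F(x)},\qquad b(F)=\sum_{x\in B\setminus F}\ln\frac1{1-q_F(x)}.$$

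By the chain rule, $a(F)+b(F)=34|F|+\ln Z(B)$.

Reveal $F\sim\nu$ one point at a time. The inequality $q/2+\sqrt{1-q}\le1$, applied at each point, gives

$$\mathbb E\big[2^{-|F|}e^{b(F)/2}\big]\le1.$$

By Markov's inequality, the sets with $b(F)\le2|F|+2$ have $\nu$-measure at least $1/2$. Call them *good*. A good set has $a(F)\ge32|F|+k/4$, and hence

$$\sum_{x\in F}\left\lfloor\frac1{32}\ln\frac1{q_F(x)}\right\rfloor\ge\tau:=\left\lceil\frac k{128}\right\rceil.$$

For each good $F$ we can therefore fix weights $\ell_F:F\to\mathbb Z_{\ge0}$ of total $\tau$ with $q_F(x)\le e^{-32\ell_F(x)}$ for all $x\in F$.

Next we find one weight function that serves many sets. Let $\gamma=2^{-11}$. Draw the values $\ell(x)$, $x\in B$, independently, with $\Pr[\ell(x)=j]=(1-\gamma)\gamma^j$ for $j\ge0$. A good set has $|F|\le128\tau$, so

$$\Pr[\ell|_F=\ell_F]=(1-\gamma)^{|F|}\gamma^\tau\ge e^{-\tau/8}\,2^{-11\tau}\ge e^{-8\tau}.$$

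The weight $\ell(B\setminus F)$ is independent of this event and has mean at most $2\gamma k/\varepsilon\le\tau/(8\varepsilon)$. Conditionally on the event, then, $\ell(B)\le\tau+\tau/(4\varepsilon)\le\tau/(2\varepsilon)$ with probability at least $1/2$. Averaging over $F\sim\nu$, we can fix $\ell$ with $\ell(B)\le\tau/(2\varepsilon)$ such that

$$\mathcal V=\{F\text{ good}:\ell|_F=\ell_F\}\quad\text{satisfies}\quad\nu(\mathcal V)\ge e^{-8\tau}/4.$$

For every $I\subseteq B$, we claim that

$$\nu\{F\in\mathcal V:I\subseteq F\}\le e^{-32\ell(I)}.\tag{9}$$

The event requires, at each $x\in I$, both $q_F(x)\le e^{-32\ell(x)}$ and $x\in F$. Given the earlier points, this requirement has probability at most $e^{-32\ell(x)}$. Multiplying these bounds proves (9).

Each $F_0\in\mathcal V$ has at most $\tau$ points of positive weight. Apply (9) to those subsets of these points that weigh more than $\tau/2$. The sets $F\in\mathcal V$ with $\ell(F\cap F_0)>\tau/2$ thus have total measure at most $2^\tau e^{-16\tau}\le e^{-15\tau}$. Greedy selection from $\mathcal V$ gives at least $e^{7\tau}/4$ sets satisfying (8). ∎

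*Proof of the lower bound in Theorem 2.3.* We bound $m^{UC}(\varepsilon,\delta)$ below by a constant multiple of each of the three terms. We may assume that it is finite.

**The confidence term.** Let $m=m^{UC}(\varepsilon,\delta)$. By nontriviality, there are $g,s,x,x'$ with $\lambda(x,g,s)=1$ and $\lambda(x',g,s)=0$. Consider the two distributions on $\{x,x'\}$ that give $x$ mass $1/2$ and $1/2+3\varepsilon$. The relative entropy of the second with respect to the first is at most $36\varepsilon^2$.

By (2), testing whether $\hat L_T(g,s)>1/2+\varepsilon$ distinguishes them with both error probabilities below $\delta$. By the Bretagnolle–Huber inequality [17, Chapter 2], the two error probabilities sum to at least $\frac12e^{-36m\varepsilon^2}$. Hence

$$m\ge\frac{\ln(1/(4\delta))}{36\varepsilon^2}.$$

This bound also absorbs the inner term when $\mathrm{Id}\le1$, and the outer term when $\mathrm{Od}_\varepsilon<k_0$.

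**The inner term.** Let $g$ and $C$ be as in the definition of Id, with $|C|=d\ge2$. Let $\mathcal D$ be uniform on $C$, and take $m=\lfloor d/(169\varepsilon^2)\rfloor\ge d$.

Let $Y_x$ be the number of occurrences of $x$ minus $m/d$. Its variance satisfies $\sigma^2\ge m/(2d)\ge1/2$, and $\mathbb EY_x^4\le3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb E|Y_x|\ge\sigma/\sqrt5$.

Thus $V=\sum_x|Y_x|$ has $\mathbb EV\ge d\sigma/\sqrt5$ and $\mathbb EV^2\le d^2\sigma^2$. By the Paley–Zygmund inequality, $V\ge d\sigma/(2\sqrt5)$ with probability at least $1/20>\delta$.

Some pair that survives $C$ has loss set $\{x:Y_x>0\}$ on $C$. On the event just described, its deviation is

$$\frac V{2m}\ge\frac1{4\sqrt{10}}\sqrt{\frac dm}>\varepsilon.$$

So (2) fails at this $m$, and $m^{UC}(\varepsilon,\delta)\ge d/(169\varepsilon^2)$.

**The outer term.** Let $m=m^{UC}(\varepsilon,\delta)$, and let $\mathcal W\subseteq\mathcal P_{g,z}(C)$ witness a value $k\ge k_0$ in the definition of $\mathrm{Od}_\varepsilon$. Take $\mathcal D$ and $F_1,\dots,F_M$ from Lemma A.4. Let $\mathcal D_i$ be $\mathcal D$ conditioned on $C\setminus F_i$. For $j\ne i$,

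$$\mathcal D_i(F_j)\ge\frac{\varepsilon}{1-2\varepsilon}>\varepsilon.$$

Suppose a sample from $\mathcal D_i$, labelled by $g$, misses such an $F_j$. The pair that defines the pattern $F_j$ then survives the sample. Its empirical loss is $z$, and its statistical loss differs from $z$ by $\mathcal D_i(F_j)>\varepsilon$.

Let $A_i$ be the event that $F_i$ is the only one of the $M$ sets missed by the sample. By (2),

$$1-\delta\le\mathcal D_i^m(A_i)\le(1-2\varepsilon)^{-m}\,\mathcal D^m(A_i).$$

The events $A_i$ are disjoint, so summing over $i$ gives $M/2\le e^{4\varepsilon m}$. Therefore $m\ge(c_0k-\ln2)/(4\varepsilon)$, which is $\Omega(k/\varepsilon)$ once $k_0$ is large enough.

If Id or $\mathrm{Od}_\varepsilon$ is infinite, these arguments apply with arbitrarily large $d$ or $k$, so $m^{UC}(\varepsilon,\delta)$ is infinite. ∎

## B Missing Proof for Section 2.3

*Proof of Proposition 2.6.* Let $\mathcal X=(\{0,1\}\times[10q])\cup\{x_*\}$ and $\mathbb S=\{0,1\}$. With only two solutions, $\mathrm{Sd}\le1$.

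For each $q$-element set $R\subseteq[10q]$, the game $g_R$ labels $x_*$ by $R$ and all other points by $0$. The loss is zero at $x_*$, and elsewhere

$$\lambda((a,u),g_R,s)=\mathbf 1[a=s\text{ and }u\in R].$$

Choose $a\in\{0,1\}$ and $R$ uniformly and independently, and let $g_R$ be the true game. Let $\mathcal D$ be the equal mixture of the uniform distributions on $\{a\}\times R$ and $\{1-a\}\times[10q]$. The solution $1-a$ has loss $1/20$ in every game, while the solution $a$ has loss $1/2$ in the true game. A solver must therefore output $1-a$ with probability at least $3/4$.

We may assume $m\le q$. Sampling without replacement within each of the two components changes the law of the sample by at most $m^2/(2q)$ in total variation. After averaging over $R$, this modified law does not depend on $a$. The success probability is thus at most $1/2+m^2/(2q)$, which forces $m\ge\sqrt{q/2}$. ∎
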